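# Open Set Label Shift without an Out-of-Distribution Reference: Unlabeled Triples under Exogenous Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Under open set label shift (OSLS), test data mix in-distribution (ID) classes, in unknown proportions, with out-of-distribution (OOD) data. One test distribution does not determine the proportions, so existing methods rely on an OOD reference, on regions free of OOD data, or on a structural model of the classes. We show that fluctuations of the label shift can take their place. We assume that the ID classes are linearly independent of each other and of the OOD distributions. We also assume that the mean and total variance of the ID label distribution do not depend on the OOD part of a test batch. If both parts fluctuate nondegenerately, three unlabeled points per batch determine the law of the labeled data, for any number of novel classes. Two points do not suffice when OOD data are present and the ID proportions are bounded away from zero.

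Given $T$ triples, as many source samples per class, and well-conditioned frozen features, two convex programs attain squared error of order $\min\{T^{-1/2},(\lambda T)^{-1}\}$, where $\lambda$ is a spectral gap. For fixed conditioning this rate is minimax optimal, even among estimators that see the test labels. Under mixing and autocorrelation conditions, a single unshuffled test stream also identifies the proportions.

## 1. Introduction

**Label shift:** A classifier faces label shift when class frequencies change after training while each class keeps its distribution. With a closed label set, linear independence of the classes is enough to recover the new frequencies from unlabeled data [1, 2].

**Open Set Label Shift (OSLS):** With an OOD class, linear independence is no longer enough, because any part of an ID class can be reassigned to the OOD class without changing the test distribution. Ye et al. [3] combine a frozen classifier, a frozen OOD detector and a reference OOD dataset. Their analysis needs the detector to have the same mean response on the reference as on the real OOD data. In practice they add noise to ID images and rescale the resulting mean by a chosen factor. This leaves open whether the information in the reference can be obtained from the test data themselves.

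**Contributions:** Two ingredients of [3] lead to an answer. Their graphical model puts independent priors on the ID label distribution $\pi$ and the ID ratio $\rho$, and their ratio correction uses a score that responds equally to all ID classes. We read the priors as a description of how test batches vary. OOD data then dilute the label shift: the fluctuations of the ID classes have amplitude proportional to $\rho$. Two points of a batch measure the squared amplitude, and a third relates it to the equal-response scores.

Under linear independence and exogenous label shift (Assumption 3.2), we prove the following.

- In every nondegenerate model, unlabeled triples identify the law of labeled triples (Theorem 4.1). The OOD distribution may overlap the ID classes everywhere and may change between batches.
- In interior nondegenerate models, batches of one, two and three points leave $K$, one and zero degrees of freedom in the pooled label distribution. In interior degenerate models no batch size suffices (Theorem 4.2).
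- For well-conditioned features, a convex algorithm has error bounds with no explicit dependence on the feature dimension or the number of novel classes. A violation of the assumptions of size $\delta$ adds $O(\delta^2)$ to the squared error (Theorem 4.4).
- For fixed conditioning and enough source data, both the rate and the term $\delta^2$ are optimal. Test labels do not improve the rate (Theorem 4.5).
- Under a time-series form of the assumptions, with mixing and autocorrelation, one point per time step gives identification and a parametric rate (Theorem 4.7).

## 2. Related Works

**Open Set Label Shift** was formulated by Garg et al. [4], following work on mixture proportion estimation [5, 6]. For one target distribution on a finite space with all classes present, they prove that *weak positivity* is necessary for identification. It requires a region that the OOD class avoids and on which the ID classes are linearly independent. Hu et al. [7] extend [3] and bound its sensitivity to a wrong reference. Other routes use a parametric density ratio [8], known bounds on the posterior [9], or conditionally independent features [10]. We use none of these, and we escape the necessary condition of [4] by not pooling the test data.

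**Multiple domains and grouped samples** are used in decontamination [11] and latent label shift [12], under irreducibility or anchor conditions. The closest technique is the method of moments for topic models. Anandkumar et al. [13] recover linearly independent topics from three words per document, under a Dirichlet prior with known total concentration. Later work relaxes linear independence [14] and also allows an unknown concentration [15], using longer documents and keeping the Dirichlet law. We assume no parametric law and no bound on the number of novel classes. In exchange we use the known ID classes, and we do not separate the novel classes from one another.

**Borrowed ideas.** Our exogeneity condition is a two-moment form of the neutrality of Connor and Mosimann [16]. Fluctuating proportions have been used to unmix cell types [17], and heteroskedasticity is an established source of identification in econometrics [18]. That a cubic is convex on a spectrahedron is exploited in [19].

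## 3. Problem Setup

Let $\mathcal X$ be a measurable space. The labels $1,\dots,K$ are ID, with $K\ge2$, and the label $K+1$ collects all OOD data. Let $P_j=p_s(x\mid y=j)$ be the source class distributions. We write $Pg=\int g\,dP$ and $P_a=\sum_j a_jP_j$ for $a\in\mathbb R^K$. Unmarked norms are Euclidean for vectors and operator norms for matrices.

### 3.1 Graphical model setup

The *state* of a test batch consists of an ID label distribution $\pi\in\Delta^{K-1}$, an ID ratio $\rho\in[0,1]$ and an OOD distribution $R$. Put $w=\rho\pi$ and $\nu=(1-\rho)R$, so that $\rho=1-\nu(\mathcal X)$. The ID classes keep their source distributions, so the data distribution is

$$Q=\sum_{j=1}^K w_jP_j+\nu .$$

A *model* is a law of $(\pi,\nu)$. An *$n$-batch* is obtained by drawing a state and then $n$ independent labeled points in that state. With the labels hidden, its law is $\mathbb E\,Q^{\otimes n}$.

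**Definition 3.1 (Reference-free OSLS problem).** Given labeled source ID data and unlabeled test batches:

- *Estimation:* learn the map $Q\mapsto w$ and the pooled proportions $\mathbb Ew$;
- *Correction:* build a $(K+1)$-class classifier for a new batch.

### 3.2 Assumptions

**Assumption 3.2.**

- **A (Linear independence).** There is a bounded measurable $\psi:\mathcal X\to\mathbb R^K$ with $P_j\psi_l=\mathbb 1\{j=l\}$ and $\nu\psi=0$ almost surely.
- **B (Exogenous label shift).** There are constants $\bar\pi$ and $\sigma\ge0$ with $\mathbb E[\pi\mid\nu]=\bar\pi$ and $\mathbb E[\|\pi-\bar\pi\|^2\mid\nu]=\sigma^2$.

The learner knows none of $\psi,\bar\pi,\sigma$. Part A gives $w=Q\psi$. With finitely many novel classes it holds whenever all the class distributions are linearly independent. It also follows from weak positivity on a region common to all batches, but it is strictly weaker. For example, it holds for $P_1=\mathcal N(-1,1)$, $P_2=\mathcal N(1,1)$ and $R=\mathcal N(0,4)$, although $R$ dominates a positive multiple of $P_1+P_2$.

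Part B holds whenever $\pi$ is independent of $\nu$. This covers the independent priors of [3] and any Dirichlet law over the known and novel classes together. The dependence between $\rho$ and $R$ is unrestricted.

Let $\mathcal E$ be the space of *equal-response* functions, meaning bounded $g$ with $P_1g=\dots=P_Kg$. Call the common value $g_*$. For $g\in\mathcal E$, the batch mean $Qg=\rho g_*+\nu g$ depends on $\nu$ alone.

**Definition 3.3.** A model satisfying Assumption 3.2 is *nondegenerate* if $\sigma>0$ and every $g\in\mathcal E$ with $Qg=0$ almost surely has $g_*=0$. It is *interior* if $\mathbb E\rho<1$ and $\rho,\pi_1,\dots,\pi_K$ are almost surely bounded below by a positive constant.

The condition on $g$ asks that the OOD part fluctuate. It holds if $\rho$ is nonconstant and independent of $R$. With finitely many novel classes, it holds if their shares have a nonsingular covariance matrix.

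## 4. Proposed Method

### 4.1 Method Overview

The method has three stages.

1. Regress a closed set estimate of $w$ on the equal-response features. The OOD contribution is absorbed by the regression, and the residual is $\rho(\pi-\bar\pi)$.
2. The squared residual has conditional mean $(\sigma\rho)^2$. Recover its nonnegative square root, which is linear in $Q$.
3. Evaluate both fits on the source classes, where $\rho=1$, to obtain $\bar\pi$ and $\sigma$.

All theorems are proved in Appendix A.

### 4.2 Label Retrieval from Triples

**Theorem 4.1 (Identification).** *Let two models with the same $P_1,\dots,P_K$ satisfy Assumption 3.2, with maps $\psi$ and $\psi'$, and let the first be nondegenerate. If they give the same law to unlabeled triples, then $Q\psi=Q\psi'$ almost surely in both, and they give the same law to labeled triples.*

In particular, triples determine the pooled OOD measure $\mathbb E\nu$. They therefore determine the mean OOD response of any detector, which is the number that the reference supplies in [3].

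Let $I_n$ be the set of values of $\mathbb Ew$ over all models that satisfy Assumption 3.2 and have the given $P_j$ and the given law of unlabeled $n$-batches.

**Theorem 4.2 (Sharpness).** *Consider an interior model.*

*(a) If it is nondegenerate, then $I_1$ has nonempty interior in $\mathbb R^K$, $I_2$ lies on the ray through $\bar\pi$ and contains a segment of positive length, and $I_3$ is a single point.*

*(b) If it is degenerate, then some other model satisfying Assumption 3.2 has the same law of $Q$ and a different $\mathbb E\rho$.*

### 4.3 Convex Algorithm for OSLS Estimation

Let $\phi:\mathcal X\to\mathbb R^p$ be frozen features with $\|\phi\|\le1$ and one coordinate equal to $1/\sqrt2$. They may be built from any classifiers and detectors, calibrated or not. Let $\Phi=[P_1\phi,\dots,P_K\phi]$ have pseudoinverse $A$, and set

$$q=Q\phi,\qquad \Pi=I-\Phi\big(I-\tfrac1K\mathbf 1\mathbf 1^\top\big)A,\qquad z=\Pi q,\qquad z_*=\tfrac1K\Phi\mathbf 1 .$$

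When $\Phi$ has full column rank, $Aq$ is the closed set estimate of $w$, and $z=\rho z_*+\Pi(\nu\phi)$ collects the equal-response features. Let $\lambda$ be the smallest nonzero eigenvalue of $M=\mathbb E[zz^\top]$.

**Assumption 4.3 (Conditioning $L\ge K$, violation $\delta\in[0,1]$).** There are $\Psi\in\mathbb R^{K\times p}$, $\bar\pi\in\Delta^{K-1}$ and $\sigma\in[1/L,1]$ such that:

1. $\Psi\Phi=I$, $\|\Psi\|\le L$, and $\|\Psi(\nu\phi)\|\le\delta$ almost surely;
2. $\mathbb E[\pi\mid\nu]-\bar\pi$ and $\mathbb E[\|\pi-\bar\pi\|^2\mid\nu]-\sigma^2$ have $L^2$ norm at most $\delta$;
3. $\langle v,z_*\rangle^2+\mathbb E\langle v,z\rangle^2\le L\,\mathbb E[\rho\langle v,z\rangle^2]$ for all $v$.

Item 3 quantifies nondegeneracy. If $\rho$ is independent of $R$, it holds as soon as $\mathbb E[\rho\,(\rho,1-\rho)^{\otimes2}]\succeq(2/L)I$, whatever the novel classes are.

The data are $T$ independent triples $(x_{i1},x_{i2},x_{i3})$ and $m$ independent samples from each $P_j$. Hats on $\Phi,A,\Pi,z_*$ denote plug-in versions from the source sample, and $\hat z=\hat\Pi q$. For $k\le3$, let $\hat U_k$ be the symmetrization of $T^{-1}\sum_i\phi(x_{i1})\otimes\dots\otimes\phi(x_{ik})$, which is unbiased for $\mathbb Eq^{\otimes k}$. For a form of degree $k$ in $q$, the symbol $\hat{\mathbb E}$ denotes its expectation with $\hat U_k$ in place of $\mathbb Eq^{\otimes k}$. For a failure probability $\alpha\in(0,1)$, put

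$$\varepsilon=\sqrt{\frac{8\log(2(K+3)/\alpha)}{\min(T,m)}},\qquad \eta=10^3L^8\varepsilon,\qquad B=4L^{3/2}.$$

**Algorithm 1.**

1. **Regression.** Let $\hat G$ minimize $\frac12\hat{\mathbb E}\|\hat Aq-G\hat z\|^2+\frac\eta2\|G\|_F^2$ over $\|G\|_F\le B$.
2. **Square root.** Let $\hat\theta$ minimize
$$\hat{\mathbb E}\Big[\tfrac13\langle\theta,\hat z\rangle^3-\|\hat Aq-\hat G\hat z\|^2\langle\theta,\hat z\rangle\Big]+\eta\|\theta\|^2$$
subject to $\|\theta\|\le B$ and $\hat{\mathbb E}[\langle\theta,\hat z\rangle\hat z\hat z^\top]+\eta I\succeq0$.
3. **Normalization.** With $\hat\sigma=\max\{\langle\hat\theta,\hat z_*\rangle,1/L\}$, output
$$\hat\Psi=\hat A-\hat G\hat\Pi+\hat\sigma^{-1}(\hat G\hat z_*)\,\hat\theta^\top\hat\Pi .\tag{1}$$

If $\hat\Phi$ has smallest singular value below $1/(2L)$, or the first objective is not convex, output $\hat\Psi=0$ instead.

The matrix in the constraint of stage 2 is linear in $\theta$ up to a constant, and it is half the Hessian of the objective. Both stages are therefore convex programs in at most $Kp$ variables. Neither $\lambda$ nor $\delta$ is an input.

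We measure the error on a fresh state by $\mathrm{Err}(\hat\Psi)=\mathbb E\|\hat\Psi q-w\|^2$.

**Theorem 4.4 (Estimation error).** *Under Assumption 4.3, with probability at least $1-\alpha$,*

$$\mathrm{Err}(\hat\Psi)\le C\Big(\min\Big\{\varepsilon,\frac{\varepsilon^2}{\lambda}\Big\}+\delta^2\Big),\tag{2}$$

*where $C$ is a fixed polynomial in $L$. If moreover $\delta=0$, $\rho$ is independent of $R$, and $\operatorname{Var}\rho\ge1/L$, then on the same event*

$$\|\hat\Psi\hat U_1-\mathbb Ew\|\le C\varepsilon .\tag{3}$$

Bound (3) needs no spectral gap. It has the order in the sample sizes that [3] states for the ID ratio when true OOD samples are available.

### 4.4 The Value of an OOD Reference

The next result gives the estimator the test labels, and so a true OOD reference. It also reveals the distribution $Q$ of each batch exactly.

**Theorem 4.5 (Lower bounds).** *There are absolute constants $L_0,c>0$ with the following property. Let $K=2$, $T\ge1$ and $0<\lambda_0\le c$. Consider estimators that know $P_1,P_2$, observe $T$ triples together with their distributions $Q$, and output any function $\hat\rho(\cdot)$ of $Q$.*

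*(a) Even if the triples are labeled, every estimator has*
$$\mathbb E(\hat\rho(Q)-\rho)^2\ge c\min\{T^{-1/2},(\lambda_0T)^{-1}\}$$
*with probability at least $1/7$, in some instance of Assumption 4.3 with $L=L_0$, $\delta=0$ and $\lambda\ge\lambda_0$.*

*(b) If the triples are unlabeled, then for each $\delta\in(0,1]$ every estimator has error at least $c\delta^2$ with probability at least $1/2$, in some instance with $L=L_0$, violation $\delta$ and $\lambda\ge\lambda_0$.*

Since $\rho=\mathbf 1^\top w$, bound (2) is optimal for fixed $L\ge L_0$, fixed $\alpha<1/7$ and $m\ge T$.

### 4.5 A Single Test Stream

Now let the states $(\pi_i,\nu_i)_{i\in\mathbb Z}$ form a stationary sequence. Given the states, one point is drawn independently from each $Q_i$. We observe $T$ consecutive unlabeled points, that is, one test set in its original order.

**Assumption 4.6.** Assumption 3.2A holds. Conditionally on the whole sequence $(\nu_i)$, the mean of $\pi_0$ is a constant $\bar\pi$, and for each $k\ge1$ the mean of $\langle\pi_0-\bar\pi,\pi_k-\bar\pi\rangle$ is a constant $\gamma_k$.

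Call the stream *regular* if the states have summable strong mixing coefficients, $\gamma_k\ne0$ for infinitely many $k$, and for every $g\in\mathcal E$,

$$\mathbb E[Q_0g\cdot Q_{-1}g']=0\ \text{ for all }g'\in\mathcal E\quad\Longrightarrow\quad Q_0g=0\text{ a.s. and }g_*=0.\tag{4}$$

For example, let $R$ be fixed, with $P_1,\dots,P_K,R$ linearly independent. Let $\rho_i$ and $\pi_i$ be independent chains, each of which keeps its value with a fixed probability in $(0,1)$ and is otherwise redrawn from its Beta or Dirichlet prior. This stream satisfies Assumption 4.6 and is regular.

**Theorem 4.7 (One point per state).**

*(a) Let two streams with the same $P_j$ satisfy Assumption 4.6, and let the first be regular. If their unlabeled laws agree, so do their labeled laws.*

*(b) Fix a regular stream satisfying Assumption 4.6 with $\psi=\Psi\phi$. Suppose that (4) holds with $\mathcal E$ replaced by the span of the coordinates of $\Pi\phi$. For every large enough radius $B$, and then every large enough lag $k$ with $\gamma_k\neq0$, the minimum-distance estimator of Appendix A.5 has $\mathrm{Err}=O_P(1/\min(T,m))$.*

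Part (b) concerns a fixed instance, and its estimator is not a convex program.

### 4.6 OSLS Correction Method

For a new batch of $n$ points, let $\hat w$ be the batch mean of $\hat\Psi\phi$, projected onto $\{w\ge0:\mathbf 1^\top w\le1\}$. Then $\mathbb E\|\hat w-w\|^2\le\mathrm{Err}(\hat\Psi)+\|\hat\Psi\|^2/n$. By the usual rewriting of the risk [20, 21], a classifier $g$ has accuracy

$$Q(g=K+1)+\sum_{j=1}^Kw_j\big[P_j(g=j)-P_j(g=K+1)\big].$$

Substitute $\hat w$ and empirical probabilities, and maximize over any family of post-processings of the frozen outputs. If the empirical probabilities are uniformly within $\zeta$ of the true ones, the substitution changes each accuracy by at most $\|\hat w-w\|_1+3\zeta$. The maximizer is thus within $2\|\hat w-w\|_1+6\zeta$ of the best accuracy in the family.

## 5. Conclusion

For linearly independent classes and exogenous, nondegenerate label shift, unlabeled triples determine what an OOD reference would supply. With well-conditioned features they do so at the minimax rate of labeled triples. Exogeneity is a real restriction. It fails, for instance, when novel data displace one particular ID class, and Theorem 4.5(b) shows that such violations have an unavoidable worst-case cost. Our constants are not optimized and grow as the label shift becomes weak. We have not tested the method empirically.

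## A. Mathematical Proofs

### A.1 Proof of Theorem 4.1

Expectations of products of at most three factors $Qg$ are determined by the law of triples, so they agree in the two models. In particular, if $Qg=0$ almost surely in one model, the same holds in the other.

Put $a=\mathbf 1^\top\psi$ and $b=\psi-a\bar\pi$, and define $a',b'$ likewise from the second model. Then $a,a'\in\mathcal E$ with $a_*=a'_*=1$. In the first model, $Qa=\rho$ and $Qb=\rho(\pi-\bar\pi)$. For $g\in\mathcal E$, conditioning on $\nu$ gives

$$\mathbb E[Qb\cdot Qg]=0,\qquad \mathbb E[\|Qb\|^2Qg]=\mathbb E[(\sigma Qa)^2Qg].\tag{5}$$

The primed identities hold in the second model, and hence also in the first.

**Pairs.** The coordinates of $b-b'$ lie in $\mathcal E$, with common values $\bar\pi'-\bar\pi$. Use them as $g$ in the first identity of (5) and in its primed version, and subtract. This gives $\mathbb E\|Q(b-b')\|^2=0$. Thus $Qb=Qb'$ almost surely, and nondegeneracy gives $\bar\pi=\bar\pi'$.

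**Triples.** Put $U=\sigma Qa$ and $V=\sigma'Qa'$. The second identity of (5) now gives $\mathbb E[(U^2-V^2)Qg]=0$ for all $g\in\mathcal E$. With $g=\sigma a-\sigma'a'$ this reads

$$\mathbb E[U(U-V)^2]+\mathbb E[V(U-V)^2]=0.$$

The first term is nonnegative because $U\ge0$ in the first model. The second term can be evaluated in the second model, where $V\ge0$, so it is nonnegative too. Both vanish.

In the first model, therefore, $U=V$ almost surely on $\{U>0\}$. Taking $g=1$ gives $\mathbb EU^2=\mathbb EV^2$, so $V=0$ almost surely on $\{U=0\}$. Hence $U=V$ almost surely. Nondegeneracy gives $\sigma'=\sigma>0$, so $Qa=Qa'$ and $Q\psi=Qb+\bar\pi\,Qa=Q\psi'$.

**Labels.** In either model, given the state, a labeled point has measure $(Q\psi_j)P_j$ on the label $j\le K$ and $Q-\sum_j(Q\psi_j)P_j$ on the label $K+1$. These are the same linear functions of $Q$ in both models. So the law of a labeled triple is the same function of $\mathbb EQ^{\otimes3}$ in both. ∎

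### A.2 Proof of Theorem 4.2

Theorem 4.1 gives the claim on $I_3$. Its step on pairs uses only second moments and identifies $\bar\pi$. Since $\mathbb Ew=(\mathbb E\rho)\bar\pi$, the set $I_2$ lies on the stated ray.

For small $a\in\mathbb R^K_{\ge0}$ define

$$\nu'=\nu+(1-\rho)P_a,\qquad \rho'=\rho-(1-\rho)\mathbf 1^\top a,\qquad \psi'=\psi-(1-\mathbf 1^\top\psi)a .$$

Then $P_j\psi'=P_j\psi$ and $\nu'\psi'=0$, so Assumption 3.2A holds. In each construction below, $\nu'$ is a function of $\nu$, and $\pi'$ has constant mean and total variance given $\nu$. So Assumption 3.2B holds as well. The model is interior, so small perturbations keep $\rho'$ and $\pi'$ in their ranges.

**One point.** Let $\pi'=\pi-\bar\pi+(\mathbb Ew-\mathbb E[1-\rho]\,a)/\mathbb E\rho'$. Then $\mathbb Ew'=\mathbb Ew-\mathbb E[1-\rho]\,a$ and $\mathbb EQ'=\mathbb EQ$. As $a$ varies, these values fill a set with nonempty interior.

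**Two points.** Take $a=s\bar\pi$ with small $s>0$. Then $\rho'P_{\bar\pi}+\nu'=\rho P_{\bar\pi}+\nu=:Q^\circ$. Draw $\pi''$ independently of $\nu$, from the law of $\pi$ reweighted by $\rho^2/\mathbb E\rho^2$. Its mean is $\bar\pi$. Put

$$\pi'=\bar\pi+(\mathbb E\rho^2/\mathbb E\rho'^2)^{1/2}(\pi''-\bar\pi).$$

Cross terms have mean zero, so

$$\mathbb EQ'^{\otimes2}=\mathbb E(Q^\circ)^{\otimes2}+\mathbb E[\rho^2P_{\pi-\bar\pi}^{\otimes2}]=\mathbb EQ^{\otimes2}.$$

Meanwhile $\mathbb E\rho'=\mathbb E\rho-s\,\mathbb E[1-\rho]$. This proves (a).

**Degenerate models.** If $\sigma=0$, the last construction has $Q'=Q$. Otherwise there is $g\in\mathcal E$ with $g_*=1$ and $Qg=0$ almost surely, so $\nu g=-\rho$. Put

$$\nu'=\nu+s\rho P_{\bar\pi},\qquad \pi'=\bar\pi+\frac{\pi-\bar\pi}{1-s},\qquad \psi'=\psi+s(g-\mathbf 1^\top\psi)\bar\pi .$$

Then $\rho'=(1-s)\rho$, $Q'=Q$, $P_j\psi'=P_j\psi$ and $\nu'\psi'=0$. This proves (b). ∎

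### A.3 Proof of Theorem 4.4

Write $x\lesssim y$ if $x\le Cy$ for a fixed polynomial $C$ in $L$. One lemma handles both programs.

**Lemma A.1.** *Let $\mathcal M\succeq0$ act on a Euclidean space, with nonzero eigenvalues at least $\lambda$, and put $|v|^2=\langle v,\mathcal Mv\rangle$. Let $W$ be symmetric, with $\ker\mathcal M\subseteq\ker W$ and $W\succeq c\mathcal M-2\eta I$ for some $c\gtrsim1$. Let $\|d\|\lesssim1$, and let $g$ satisfy $|\langle g,v\rangle|\le\kappa|v|$ for all $v$. Suppose that for some $s\gtrsim1$,*

$$\langle Wd-g,\,d-v\rangle\lesssim\eta\qquad\text{whenever }\|v\|\le s.\tag{6}$$

*Then $\|Wd-g\|\lesssim\eta+\kappa^2$ and $|d|^2\lesssim\min\{\eta,\eta^2/\lambda\}+\kappa^2$.*

*Proof.* We have

$$\langle Wd-g,d\rangle\ge c|d|^2-2\eta\|d\|^2-\kappa|d|\ge\tfrac c2|d|^2-C(\eta+\kappa^2).$$

Apply (6) with $v$ of norm $s$ pointing opposite to $Wd-g$. This yields $|d|^2+\|Wd-g\|\lesssim\eta+\kappa^2$, which proves the lemma if $\kappa^2\ge\eta$ or $\lambda\le4\eta/c$.

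Otherwise let $d'$ be the projection of $d$ onto the range of $\mathcal M$, so that $\|d'\|\le|d|/\sqrt\lambda$. Then

$$\tfrac c2|d|^2\le\langle Wd',d'\rangle=\langle Wd-g,d'\rangle+\langle g,d'\rangle\lesssim(\eta/\sqrt\lambda+\kappa)|d|,$$

which gives the remaining bound. ∎

**Step 0: sampling error.** We always have $\|\hat\Psi\|\lesssim1$ and $\lambda\lesssim1$. So we may assume $\varepsilon,\delta\le1/(2L^{3/2})$.

An average of $N$ independent centered Hilbert space vectors of norm at most 2 has norm above $\varepsilon$ with probability at most $2e^{-N\varepsilon^2/8}$ [22]. Hence, with probability at least $1-\alpha$, all $K$ columns of $\hat\Phi$ and all three $\hat U_k$ are within $\varepsilon$ of their means in Frobenius norm. We work on this event.

From $\Psi\Phi=I$ we get $\|A\|\le L$. Since $\|\hat\Phi-\Phi\|\le\sqrt L\varepsilon\le1/(2L)$, the smallest singular value of $\hat\Phi$ is at least $1/(2L)$. For matrices of equal rank, $\|\hat A-A\|\le2\|\hat A\|\|A\|\|\hat\Phi-\Phi\|$ [23]. Therefore

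$$\|\hat A-A\|\le4L^{5/2}\varepsilon,\qquad\|\Pi\|,\|\hat\Pi\|\le3L^{3/2},\qquad\|\hat\Pi-\Pi\|\le6L^3\varepsilon .$$

Replacing one factor at a time gives, for all $\|\theta\|\le B$,

$$\|\hat{\mathbb E}[\hat z\hat z^\top]-M\|\le\eta,\qquad\big\|\hat{\mathbb E}[\langle\theta,\hat z\rangle\hat z\hat z^\top]-\mathbb E[\langle\theta,z\rangle zz^\top]\big\|\le\eta.\tag{7}$$

So the first program is convex and the fallback output is not used. In the same way, on its feasible set, the gradient of each objective is within $C\eta$ of the gradient computed with $\mathbb E,A,\Pi$ and no penalty.

**Step 1: targets.** Put

$$\theta_0=\Psi^\top\mathbf 1,\qquad\theta_*=\sigma\theta_0,\qquad G_*=A-\Psi+\bar\pi\theta_0^\top .$$

Then $\|\theta_*\|$ and $\|G_*\|_F$ are at most $3L^{3/2}\le B-1$. Since $\theta_0^\top\Phi=\mathbf 1^\top$ and $G_*\Phi=\bar\pi\mathbf 1^\top$,

$$\theta_0^\top\Pi=\theta_0^\top,\qquad G_*\Pi=G_*,\qquad\langle\theta_0,z_*\rangle=1,\qquad G_*z_*=\bar\pi .$$

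It follows that

$$\Psi=A-G_*\Pi+\sigma^{-1}(G_*z_*)\theta_*^\top\Pi .\tag{8}$$

We also have

$$\langle\theta_0,z\rangle=\rho+\mathbf 1^\top\Psi(\nu\phi),\qquad e:=Aq-G_*z=\rho(\pi-\bar\pi)+(I-\bar\pi\mathbf 1^\top)\Psi(\nu\phi).$$

By Assumption 4.3, both $\beta_1=\mathbb E[e\mid\nu]$ and $\beta_2=\mathbb E[\|e\|^2\mid\nu]-\langle\theta_*,z\rangle^2$ have $L^2$ norm $\lesssim\delta$.

Write $D=\hat G-G_*$ and $d=\hat\theta-\theta_*$, with $|D|^2=\mathbb E\|Dz\|^2$ and $|d|^2=\mathbb E\langle d,z\rangle^2$. Let $\omega=\min\{\eta,\eta^2/\lambda\}+\delta^2$.

**Step 2: regression.** The population gradient at $\hat G$ is $DM-\mathbb E[\beta_1z^\top]$. Every $G_*+V$ with $\|V\|_F\le1$ is feasible. First-order optimality therefore gives (6) for $D$, with both $\mathcal M$ and $W$ equal to right multiplication by $M$ and with $g=\mathbb E[\beta_1z^\top]$. By Cauchy–Schwarz, $\kappa\lesssim\delta$. Lemma A.1 gives $|D|^2\lesssim\omega$.

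**Step 3: square root.** The population gradient at $\hat\theta$ is

$$\mathbb E\big[(\langle\hat\theta,z\rangle^2-\|e-Dz\|^2)z\big]=Wd-\mathbb E[\beta_3z],$$

where

$$W=\mathbb E[\langle\hat\theta+\theta_*,z\rangle zz^\top],\qquad\beta_3=\beta_2-2\langle\beta_1,Dz\rangle+\|Dz\|^2 .$$

The $L^2$ norm of $\beta_3$ is $\lesssim\delta+|D|$, and $\ker M\subseteq\ker W$. Items 1 and 3 of Assumption 4.3 give

$$\mathbb E[\langle\theta_*,z\rangle zz^\top]\succeq\sigma(1/L-\sqrt K\delta)M\succeq M/(2L^2).$$

Feasibility of $\hat\theta$ and (7) then give $W\succeq M/(2L^2)-2\eta I$.

If $\|v\|\le1/(6L^{7/2})$, then $|\langle v,z\rangle|\le1/(2L^2)$, so $\mathbb E[\langle\theta_*+v,z\rangle zz^\top]\succeq0$. By (7), $\theta_*+v$ is feasible. First-order optimality gives (6) with $\mathcal M=M$, and Lemma A.1 gives $|d|^2\lesssim\omega$.

**Step 4: normalization.** Since $\sigma\ge1/L$, we have $|\hat\sigma-\sigma|\lesssim\varepsilon+|\langle d,z_*\rangle|$. Compare (1) with (8). For every vector $y$ with $\|y\|\le1$,

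$$\|(\hat\Psi-\Psi)y\|\lesssim\varepsilon+\|D\Pi y\|+|\langle d,\Pi y\rangle|+\|Dz_*\|+|\langle d,z_*\rangle|.\tag{9}$$

Item 3 of Assumption 4.3 gives $\|Dz_*\|^2\le L|D|^2$ and $\langle d,z_*\rangle^2\le L|d|^2$. Take $y=q$, square, average, and use $\|\Psi q-w\|\le\delta$. This proves (2).

**Step 5: pooled proportions.** Now $\delta=0$, so $\beta_1=\beta_2=0$ and $\beta_3=\|Dz\|^2$. The first conclusion of Lemma A.1 gives $\|DM\|_F\lesssim\eta$ and $\|Wd\|\lesssim\eta+|D|^2\lesssim\eta$. Also

$$Wd=\mathbb E\big[(2\sigma\rho\langle d,z\rangle+\langle d,z\rangle^2)z\big],\qquad|d|^2\lesssim\eta .$$

Thus $\|\mathbb E[\rho^i\langle t,z\rangle z]\|\lesssim\eta$ in two cases: when $t$ is a row of $D$ and $i=0$, and when $t=d$ and $i=1$.

In either case put $a=\langle t,z_*\rangle$ and $b=\mathbb E\langle t,\Pi(R\phi)\rangle$. By independence of $\rho$ and $R$,

$$\ell:=\mathbb E[\langle t,z\rangle\mid\rho]=a\rho+b(1-\rho).$$

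Let $u$ be the vector of norm $\sqrt2$ that reads off the constant coordinate, so that $\langle u,\phi\rangle=1$. Then $u^\top\Phi=\mathbf 1^\top$, so $\langle u,z\rangle=\langle u,z_*\rangle=1$. The vector $v=a\theta_0+b(u-\theta_0)$ therefore has $\langle v,z\rangle=\ell$ and $\langle v,z_*\rangle=a$.

Item 3 of Assumption 4.3 gives $a^2+\mathbb E\ell^2\le L\,\mathbb E[\rho\ell^2]$, and $\operatorname{Var}\rho\ge1/L$ gives $(a-b)^2\le L\,\mathbb E\ell^2$. Consequently

$$a^2+b^2\lesssim\mathbb E[\rho^i\ell^2]=\big\langle v,\mathbb E[\rho^i\langle t,z\rangle z]\big\rangle\lesssim(|a|+|b|)\eta .$$

So $|\langle t,z_*\rangle|$ and $|\langle t,\mathbb Ez\rangle|$ are $\lesssim\eta$. Apply (9) with $y=\mathbb Eq$, and use $\Psi\mathbb Eq=\mathbb Ew$ and $\|\hat U_1-\mathbb Eq\|\le\varepsilon$. This proves (3). ∎

### A.4 Proof of Theorem 4.5

We use Assouad's method [24]. All constants in this proof are absolute.

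**Construction.** Let $\mathcal X=\{1,2,o_1,\dots,o_r\}$, let $P_j$ be the point mass at $j$, and let $\phi(x)=(1,\text{one-hot}(x))/\sqrt2$. Put $\pi=(1+\xi,1-\xi)/2$, where $\xi$ is independent of $\nu$ and has density $f(\xi)\propto(1-4\xi^2)_+^2$.

Fix $\tau\in\{0,1\}^r$ and $s\in(0,1/8]$ with $s^2r\le1$. With probability $1/2$, let $\nu=0$. Otherwise choose a *type* $l\le r$ uniformly. Let $\nu$ put mass $1/4$ on $o_l$ and mass $1/8+s\tau_l/2$ on each of $1$ and $2$. Then $\rho=1/2-s\tau_l$, and $Q$ is a fixed one-to-one function of $l$ and $y=Q(1)-Q(2)=\rho\xi$.

**Assumption 4.3.** Item 1 holds with $\delta=0$ and bounded $\|\Psi\|$, by taking

$$\psi_j(x)=-\tfrac12+\mathbb 1\{x=j\}+\tfrac12\mathbb 1\{x\in\{1,2\}\}-2s\sum_l\tau_l\mathbb 1\{x=o_l\}.$$

Item 2 holds by independence. We have $z=z_*$ with probability $1/2$, and $z=z_l:=\frac34z_*+\frac14\phi(o_l)$ for type $l$. Since $\rho\ge3/8$, item 3 holds for $L\ge8$.

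Let $Z=[z_*,z_1,\dots,z_r]$. Then $M\succeq ZZ^\top/(2r)$, and the two matrices have the same range. Up to constant factors, the coordinates of $Za$ include $a_1,\dots,a_r$, $a_0+\sum_{l\ge1}a_l$ and $a_0+\frac34\sum_{l\ge1}a_l$. So $\|Za\|\ge c'\|a\|$, and $\lambda\ge c_1/r$.

**Information.** For type $l$, the variable $y$ has density $f(y/\rho)/\rho$, supported in $[-1/4,1/4]$. Given $y$, a labeled point has five outcomes, with probabilities $(\rho\pm y)/2$, $(3/4-\rho)/2$ twice, and $1/4$. All are at least $1/16$ for $\rho\in[3/8,1/2]$.

Since $\sqrt f$ is Lipschitz, the square root of the joint density of $y$ and three labeled points is uniformly Lipschitz in $\rho$. Type $l$ has probability $1/(2r)$. So flipping $\tau_l$ changes the law of all the data by at most $CTs^2/r$ in squared Hellinger distance.

Take $r=\lfloor\min\{c_1/\lambda_0,\sqrt T\}\rfloor$, which is at least 1 when $c\le c_1$, and take $s^2=c_2r/T$. For small $c_2$, the constraints on $s$ hold, and each flip changes the law by at most $1/2$ in total variation.

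**Reduction.** Let $\hat\tau_l\in\{0,1\}$ minimize

$$\int_{|y|\le1/8}\big(\hat\rho(l,y)-\tfrac12+s\hat\tau_l\big)^2dy .$$

If $\hat\tau_l\ne\tau_l$, the triangle inequality shows that this integral at $\tau_l$ is at least $s^2/16$. On this interval the density of $y$ is bounded below. Hence the error is at least $c_3s^2J$, where $J$ is the fraction of wrong bits.

For uniformly random $\tau$, each bit is wrong with probability at least $1/4$. So $\mathbb EJ\ge1/4$, and $J\ge1/8$ with probability at least $1/7$. The same then holds for some fixed $\tau$. Since $s^2$ is of order $\min\{T^{-1/2},(\lambda_0T)^{-1}\}$, this proves (a).

For (b), take $r=1$ and $s=\delta/8$. In the model $\tau=1$, replace $\xi$ by $\xi/(1-2s)$ whenever $\nu\neq0$. This preserves the conditional mean of $\pi$ and changes its conditional total variance by at most $\delta$. Both models now have $y=\xi/2$ when $\nu\ne0$, so they give the same law to $Q$. In one of them $\hat\tau_1$ is wrong with probability at least $1/2$, and the error is then at least $c_3s^2$. ∎

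### A.5 Proof of Theorem 4.7

**Part (a).** Expectations of products of factors $Q_ig$ at distinct times agree in the two streams. Use $a,b,a',b'$ from A.1 and work in the first stream.

For $g\in\mathcal E$, both $\mathbb E[Q_0b\cdot Q_{-1}g]$ and $\mathbb E[Q_0b'\cdot Q_{-1}g]$ vanish. Applying (4) to the coordinates of $b-b'$ gives $Qb=Qb'$ almost surely and $\bar\pi=\bar\pi'$. Evaluating $\mathbb E[\langle Q_0b,Q_kb\rangle Q_{-1}g]$ and its primed version by Assumption 4.6 then gives, for $k\ge1$,

$$\gamma_k\,\mathbb E[Q_{-1}g\cdot Q_0a\cdot Q_ka]=\gamma_k'\,\mathbb E[Q_{-1}g\cdot Q_0a'\cdot Q_ka'].\tag{10}$$

Condition (4) applied to $a$ shows that $\mathbb E\rho>0$. By mixing, the left side of (10) with $g=1$ is nonzero for all large $k$ with $\gamma_k\ne0$. So $\rho'$ is not almost surely zero in the second stream, and $\mathbb EQa'>0$.

Let $k\to\infty$ along these lags. With $g=1$, (10) shows that $\gamma'_k/\gamma_k$ has a finite limit. For general $g\in\mathcal E$ it then gives $\mathbb E[Q_{-1}g\cdot Q_0(a-\kappa a')]=0$, with a constant $\kappa$ that does not depend on $g$. By (4), $\kappa=1$ and $Qa=Qa'$ almost surely. Thus $Q\psi'$ equals the true proportions in both streams, and the last step of A.1 applies.

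**Part (b).** Let $\hat{\mathbb E}$ now replace moments of $q$ at distinct times by the corresponding time averages of $\phi$. Put $\hat e_i=\hat Aq_i-G\hat z_i$. Choose $(\hat G,\hat\theta,\hat c)$ to minimize

$$\big\|\hat{\mathbb E}[\hat e_0\hat z_{-1}^\top]\big\|_F+\big\|\hat{\mathbb E}\big[(\langle\hat e_0,\hat e_k\rangle-c\langle\theta,\hat z_0\rangle\langle\theta,\hat z_k\rangle)\hat z_{-1}\big]\big\|$$

over $\|G\|_F,\|\theta\|,|c|\le B$ with $\hat{\mathbb E}\langle\theta,\hat z\rangle=1$. The estimator is (1) with $\hat\sigma=\langle\hat\theta,\hat z_*\rangle$.

Write $\epsilon=\min(T,m)^{-1/2}$. The observations inherit summable mixing coefficients from the states, so Chebyshev's inequality makes all sampling errors $O_P(\epsilon)$. Take $G_*,\theta_0,u$ from A.3 and put $\theta_1=\theta_0/\mathbb E\rho$.

The triple $(G_*,\theta_1,\gamma_k(\mathbb E\rho)^2)$ makes the population objective zero. For large $B$, it is feasible with probability tending to one after $\theta_1$ is rescaled by $1+O_P(\epsilon)$. Hence the population objective at the minimizer is $O_P(\epsilon)$.

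Let $H=\mathbb E[z_{-1}z_0^\top]$. By hypothesis, the seminorm $|v|+|\langle v,z_*\rangle|$ vanishes on $\ker H$, so it is $O(\|Hv\|)$. The first term of the population objective is $\|DH^\top\|_F$, so $|D|+\|Dz_*\|=O_P(\epsilon)$. With $S_k(\theta)=\mathbb E[\langle\theta,z_0\rangle\langle\theta,z_k\rangle z_{-1}]$, the second term now gives

$$\hat c\,S_k(\hat\theta)=\gamma_k(\mathbb E\rho)^2S_k(\theta_1)+O_P(\epsilon).\tag{11}$$

After rescaling by $1+O_P(\epsilon)$, we may take $\hat\theta$ in the convex set $\Theta=\{\|\theta\|\le2B,\ \mathbb E\langle\theta,z\rangle=1\}$. By mixing, the quadratic maps $S_k$ converge on $\Theta$, together with their derivatives, to $\theta\mapsto H\theta$. Since $\langle u,H\theta\rangle=1$ on $\Theta$, the maps $F_k=S_k/\langle u,S_k\rangle$ converge in the same sense. They are also constant along $\ker H$. So for all large $k$,

$$\|F_k(\theta)-F_k(\theta_1)\|\ge\tfrac12\|H(\theta-\theta_1)\|\qquad\text{on }\Theta .$$

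Fix such a $k$ with $\gamma_k\neq0$. Then (11) gives $F_k(\hat\theta)-F_k(\theta_1)=O_P(\epsilon)$, so $d=\hat\theta-\theta_1$ satisfies $|d|+|\langle d,z_*\rangle|=O_P(\epsilon)$. Identity (8) holds with $(\theta_1,1/\mathbb E\rho)$ in place of $(\theta_*,\sigma)$. Comparing it with (1), as in (9), gives $\mathrm{Err}=O_P(\epsilon^2)$. ∎
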